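# Perceptrons with Log-Concave Priors Have No Transition to Perfect Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

The Ising perceptron generalizes perfectly once the number of examples passes a critical multiple of the number of weights. We ask whether a suitable input distribution can produce the same effect when the weights are continuous. For every log-concave prior, every input distribution and every scaling of the sample size, we prove that it cannot: the scaled learning curve of the Gibbs algorithm is either identically zero or positive everywhere, and it is continuous. For the spherical perceptron it decays at most exponentially, and exponential decay occurs.

These conclusions extend to almost all individual targets. An example shows that continuity can fail for the worst consistent hypothesis.

## 1 Introduction

The theory of Haussler, Kearns, Seung and Tishby [12] studies a sequence of learning problems at sample size $m=\alpha t(N)$, and bounds the limiting generalization error as a function of $\alpha$. Their bounds can end in four ways: a jump to perfect generalization, a continuous arrival there at finite $\alpha$, exponential decay, or a power law. The leading example of a transition is the Ising perceptron, whose weights are $\pm1$ [10]. For infinite classes, they remark on the lack of natural examples of anything but a power law.

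It is customary to attribute the Ising transition to the discreteness of the weights. But one lesson of [12] is that a learning curve depends on the input distribution as much as on the class. On a finite set of inputs, continuous perceptrons also form a finite class, and one might hope to arrange the inputs so that the likely labelings form an error-correcting code. So we ask: *can some input distribution give a perceptron with continuous weights a transition to perfect generalization?* The prior must be restricted, since a density can imitate the Ising prior. We allow every log-concave prior, including Gaussians and uniform distributions on convex bodies.

Earlier answers concern special distributions. Replica calculations give a power law for the spherical perceptron with isotropic inputs [20] and with certain correlated inputs [6]. Barbier et al. [1] proved the replica formulas for independent weights and independent input coordinates, and Long [15] gave a lower bound for the uniform distribution. For a fixed nontrivial class, exponential decay is the fastest universal rate [4], but its constants depend on the problem, so it says nothing about scaled curves. Niles-Weed and Zadik [17] give conditions under which discrete priors do produce transitions. For general log-concave measures, concentration of overlaps is known [2], as are lower bounds on the Bayes risk under additive Gaussian noise [14]. Neither controls what is learned from exact labels.

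We have three goals. The first is to exclude perfect generalization at finite $\alpha$ (Theorem 3). The idea is that linear observations of a log-concave vector cannot determine the sign of a linear function without nearly determining its value. We replace the labels by linear observations, and use the slicing theorem [9, 13] to show that many values remain undetermined. The second is to find the fastest possible decay for the spherical perceptron (Theorem 4). The third is to exclude jumps between nonzero errors (Theorem 6). A general log-concave prior has no curvature to exploit, and we use the walls of the version space in its place.

## 2 The Setting

The target $w\in\mathbb R^N$ is drawn from a log-concave density $\pi$. An *input* is a pair $(x,b)$ with $x\ne0$, drawn from an arbitrary distribution $D$. Its *field* is $z=w\cdot x-b$ and its label is $y=\operatorname{sgn}z$. The spherical perceptron is the case where $\pi$ is standard Gaussian and $b=0$.

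Let $p_m$ be the posterior probability that a fresh input has label $1$, given $m$ independent examples. The Gibbs algorithm predicts with a draw from the posterior. Its expected error and the information gain [11] are
$$\epsilon(m)=\mathbf E[2p_m(1-p_m)],\qquad \mathcal I(m)=\mathbf E\,\mathcal H(p_m),$$
where $\mathcal H$ is binary entropy in nats. Both are nonincreasing. Since $2p(1-p)\le\mathcal H(p)\le\sqrt{2p(1-p)}$, we have $\epsilon\le\mathcal I\le\sqrt\epsilon$. Every algorithm has expected error at least $\epsilon/2$, so our lower bounds on $\epsilon$ apply to all algorithms.

Given problems $(\pi_N,D_N)$ and a scaling function $t(N)\to\infty$, a *scaled learning curve* is a limit
$$\epsilon^*(\alpha)=\lim\epsilon_N(\lfloor\alpha t(N)\rfloor),\qquad\alpha>0,$$
taken along a subsequence. Such limits exist by Helly's theorem.

We write $H$ for discrete entropy and $h$ for differential entropy, and use the following facts.

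- **(F1)** Marginals of log-concave functions are log-concave [19].
- **(F2)** A log-concave density on $\mathbb R$ of variance 1 is at most 1 [16]. One with supremum $M$ has entropy at most $1-\log M$ [3].
- **(F3)** A log-concave density on $\mathbb R^d$ with identity covariance is at most $e^{Cd}$, with $C$ absolute. Hence its entropy is at least $-Cd$. This is the slicing theorem [9, 13].
- **(F4)** If the density of $\nu$ is $e^{-t|w|^2/2}$ times a log-concave function, then any $\nu'$ can be coupled to $\nu$ with mean squared distance at most $2\,\mathrm{KL}(\nu'\|\nu)/t$ [18, 21].

Rescale each input so that its field has prior variance 1. For any $z'$ defined jointly with $z$, (F2) bounds the probability of different signs by $2s+\mathbf E(z-z')^2/s^2$ for every $s>0$. Thus
$$\Pr[\operatorname{sgn}z\ne\operatorname{sgn}z']\le3\big(\mathbf E(z-z')^2\big)^{1/3}.\tag{1}$$

## 3 The Approach to Zero Error

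In this section and the next, we choose coordinates in which $w$ has mean zero and identity covariance. Then every $x$ is a unit vector. We put $d(x,x')=\min_\pm|x\pm x'|$.

### 3.1 Good inputs

Fix $m$ and a small $\beta>0$. Let $P$ be the orthogonal projection that removes the $\lceil\beta m\rceil$ leading eigenvectors of $\mathbf E\,xx^{\mathsf T}$, or all of them if there are fewer. This matrix has trace 1, so for fixed $x$ and random $x'$,
$$\mathbf E(Px\cdot x')^2\le|Px|^2/(\beta m).\tag{2}$$
If $|Px|\ge\gamma$ and $d(x,x')\le\gamma/2$, then $|Px\cdot x'|\ge|Px|^2/2$. By Markov's inequality,
$$\Pr[d(x,x')\le\gamma/2]\le4/(\beta\gamma^2m)\quad\text{whenever }|Px|\ge\gamma.\tag{3}$$
Call an input *good* if $|Px|\ge\beta$ and $\pi(z>0)\in[\beta,1-\beta]$.

**Lemma 1** *For every $c_0>0$ there is $\beta>0$ such that, if $m\ge8/\beta^3$ and $\epsilon(m)\ge c_0$, then good inputs have probability at least $\beta$.*

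**Proof:** Among $m$ examples, consider those with $|Px|<\beta$. By (1), each of their labels differs from $\operatorname{sgn}(w\cdot(x-Px)-b)$ with probability at most $3\beta^{2/3}$. These substitute labels come from at most $m$ hyperplanes in dimension at most $2\beta m$, so they take at most $e^{m\mathcal H(2\beta)}$ joint values. Given the inputs, the labels under consideration therefore have joint entropy at most $m[\mathcal H(2\beta)+\mathcal H(3\beta^{2/3})]$.

By the chain rule, and because conditioning reduces entropy, inputs with $|Px|<\beta$ contribute at most the bracketed quantity to $\mathcal I(m)$. Inputs with $\pi(z>0)\notin[\beta,1-\beta]$ contribute at most $\mathcal H(\beta)$. Hence
$$c_0\le\mathcal H(2\beta)+\mathcal H(3\beta^{2/3})+\mathcal H(\beta)+\Pr[\text{good}],$$
and we take $\beta$ small. □

### 3.2 Signs and linear observations

**Lemma 2** *Let $(Z,V)$ have a log-concave density $f$ on $\mathbb R\times\mathbb R^k$. Suppose that $\operatorname{Var}Z\le1$ and $\Pr[Z>0]\in[a,1-a]$, where $a>0$. Then $q=\Pr[Z>0\mid V]$ satisfies*
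$$\mathbf E\min(q,1-q)\ge a^{5/2}e^{h(Z\mid V)}/600.$$

**Proof:** Define
$$g(u,r)=\int\min\{f(u-r,v),f(u+r,v)\}\,dv,\qquad\omega(r)=\int g(u,r)\,du.$$
Both are log-concave by (F1). They are even in $r$, hence nonincreasing for $r\ge0$. Also $g(\cdot,0)$ is the density of $Z$, and $\omega(0)=1$.

Let $M(v)$ be the supremum of the conditional density $f(\cdot\mid v)$, and let $R=\int_0^\infty\omega$. By a change of variables, Cauchy–Schwarz, (F2) and Jensen's inequality,
$$R=\frac14\,\mathbf E\int_0^{M(V)}\big|\{u:f(u\mid V)>s\}\big|^2ds\ge\frac14\,\mathbf E\frac1{M(V)}\ge\frac14e^{h(Z\mid V)-1}.$$

Put $r=aR/4$ and write $\omega(r)=e^{-\lambda r}$. Log-concavity gives $\omega(s)\le e^{-\lambda s}$ for $s\ge r$, so $R\le r+1/\lambda$. Thus $\lambda\le2/R$ and $\omega(r)\ge1-a/2$. Since $g(\cdot,r)\le g(\cdot,0)$, the function $g(\cdot,r)$ has mass at least $a/2$ on each half-line.

This function is unimodal, so on one half-line it is at most $g(0,r)$. Chebyshev's inequality gives $|\mathbf EZ|\le a^{-1/2}$ and $\Pr[|Z|>3a^{-1/2}]\le a/4$. It follows that $g(0,r)\ge a^{3/2}/12$. Finally,
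$$\mathbf E\min(q,1-q)\ge\int_0^\infty g(0,s)\,ds\ge r\,g(0,r)\ge a^{5/2}R/48.\qquad\square$$

### 3.3 Replacing labels by linear observations

Fix $c_0>0$ and an integer $K\ge1$. Consider a sequence of problems with $m\to\infty$ and $\epsilon(m)\ge c_0$, and put $n=Km$. We shall show that $\mathcal I(n)$ cannot tend to zero. Take $\beta$ and $P$ from Lemma 1, and draw $3n$ inputs.

Revealing every training field could determine $w$. Instead we reveal all fields approximately, and exact values only near the decision boundary. Nearly identical inputs will share one exact value.

Pass to a subsequence along which $|Px_1|$ converges in law, as does the distance from $x_1$ to its $k$th nearest neighbor for every $k$. If $\eta\to0$ slowly enough, each of these variables $\xi$ satisfies
$$\lim_{\tau\to0}\limsup_{m\to\infty}\Pr[\eta<\xi\le\tau]=0.\tag{4}$$
Let $i^*$ be the first index with $d(x_i,x_{i^*})\le\eta$. Put $\tilde x_i=x_i-Px_i$ if $|Px_i|\le\eta$. Otherwise put $\tilde x_i=\pm x_{i^*}$, with the sign that makes $|\tilde x_i-x_i|\le\eta$.

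For a constant $\sigma\le1/2$ to be chosen, and independent $U_i$ uniform on $[-1,1]$, define
$$Y_i=z_i+\sigma U_i,\qquad B=\{i:|Y_i|\le\sigma\},\qquad L_\ell=\ker P+\operatorname{span}\{\tilde x_i:i\in B,\ i\le\ell\}.$$
Given the inputs, (F2) and the two-dimensional case of (F3) show that
$$\Pr[i\in B]\le2\sigma,\qquad\Pr[i,j\in B]\le C\sigma^2/d(x_i,x_j).\tag{5}$$
Let $\mathcal G_\ell$ consist of all the inputs, all of $Y$, and the projection of $w$ on $L_\ell$. In Section 3.4 we find constants $\sigma,c>0$ such that, for large $m$,
$$H(y_{\ell+1}\mid\mathcal G_\ell)\ge c\qquad(n\le\ell<2n).\tag{6}$$

To see that this suffices, put $\hat y_i=\operatorname{sgn}Y_i$ for $i\notin B$, and $\hat y_i=\operatorname{sgn}(w\cdot\tilde x_i-b_i)$ for $i\in B$. Then $\mathcal G_i$ determines $\hat y_i$, and $\Pr[\hat y_i\ne y_i]\le3\eta^{2/3}$ by (1). So $\theta=(y_i\hat y_i)_{i\le2n}$ has entropy $o(n)$. Moreover,
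$$\mathcal I(\ell)\ge H(\hat y_{\ell+1}\mid\mathcal G_\ell,\theta)\ge H(y_{\ell+1}\mid\mathcal G_\ell)-o(1)-\big[H(\theta\mid\mathcal G_\ell)-H(\theta\mid\mathcal G_{\ell+1})\big].$$
The brackets telescope. Averaging over $n\le\ell<2n$ gives $\mathcal I(n)\ge c-o(1)$.

### 3.4 The remaining uncertainty

Fix $\ell$. The indices after $\ell$ are exchangeable, so (6) follows if $\sum_{j>2n}H(y_j\mid\mathcal G_\ell)\ge cn$. Given the inputs, we may replace $w$ by its projection on the span of $\ker P$ and the $x_i$. This space has dimension at most $4n$.

We shall twice use Lemma 9 of the Appendix, which turns a bound on joint entropy into bounds for individual linear functions.

*Step 1: many labels are uncertain given $Y$.* Constants in this step depend only on $c_0$ and $K$, and not on $\sigma$. Let $J$ be the set of $j>2n$ such that

- input $j$ is good;
- no other input is within distance $\beta/2$ of it;
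- $\sum_i(Px_j\cdot x_i)^2\le C_1$.

By Lemma 1 and (3), the first two conditions hold with probability at least $\beta e^{-24K/\beta^3}$. By (2), a large $C_1$ makes the third fail with at most half that probability. So $|J|\ge cn$ with probability at least $c$. Fix inputs for which this holds.

Let $X$ have rows $x_i$, and let $\hat w(Y)$ be the best affine estimate of $w$. The error $w-\hat w$ has covariance $\Gamma=(\mathrm{Id}+3X^{\mathsf T}X/\sigma^2)^{-1}$. Comparing $h(Y)$ with the entropy of a Gaussian of the same covariance gives
$$I(w;Y)\le n-\tfrac12\log\det\Gamma.\tag{7}$$
Thus $\zeta=\Gamma^{-1/2}(w-\hat w)$ has identity covariance, and $h(\zeta\mid Y)\ge h(w)-n\ge-Cn$ by (F3).

Put $v_j=\Gamma^{1/2}x_j/\sigma$, so that $z_j$ equals $\sigma\,\zeta\cdot v_j$ plus a function of $Y$. The Gram matrix of the $v_j$ is at most $\mathrm{Id}/3$. For $j\in J$, Cauchy–Schwarz gives
$$|v_j|^2\ge\frac{(x_j\cdot Px_j)^2}{\sigma^2+3|XPx_j|^2}\ge c.$$
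By Lemma 9 with the zero subspace, $h(z_j\mid Y)\ge\log\sigma-C$ for at least $cn$ indices in $J$.

For these indices, Lemma 2 gives $\mathbf E\min(q_j,1-q_j)\ge c\sigma$, where $q_j=\Pr[z_j>0\mid Y]$. The minimum vanishes unless $j\in B$, an event of probability at most $2\sigma$. Averaging over the inputs, we find a constant $a>0$, independent of $\sigma$, such that
$$J_1=\{j\in J\cap B:q_j\in[a,1-a]\}\quad\text{satisfies}\quad\mathbf E|J_1|\ge a\sigma n.\tag{8}$$

*Step 2: many of these inputs are far from $L_\ell$.* Call $i$ *regular* if $|Px_i|\ge\gamma$, fewer than $k$ other inputs lie within $\tau$ of $x_i$, and all of those lie within $\eta$. Call $i$ *exceptional* if it is not regular and $|Px_i|>\eta$.

Choose $\gamma\le\beta$ using (4), then $k$ using (3), then $\tau<\gamma/2$ using (4). This can be done so that, for large $m$, an index is exceptional with probability at most $a/100$. By (5), the number $E$ of exceptional indices in $B$ has mean at most $0.06\,a\sigma n$.

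Let $T=\{i^*:i\le\ell,\ i\in B,\ i\text{ regular}\}$ and $u_i=Px_i/|Px_i|$. Let $Q$ be the sum of $(u_i\cdot u_j)^2$ over ordered pairs of distinct indices in $T\cup J_1$.

Each member of $T$ has a *witness* in $B$, namely a regular index that it represents. Each member of $J_1$ is its own witness. Once $2\eta<\tau$, two regular inputs within distance $\tau$ have the same $\eta$-neighbors, and hence the same representative. So witnesses of distinct members are at distance at least $\tau$. Given the inputs, each index has at most $k$ possible witnesses. By (5) and (2),
$$\mathbf EQ\le k^2(2/\gamma)^4\,\frac{C\sigma^2}{\tau}\cdot\frac{9n^2}{\beta m}=C_2\sigma^2n,$$
where $C_2$ does not depend on $\sigma$.

Let $F$ be spanned by the eigenvectors of $\sum_{i\in T}u_iu_i^{\mathsf T}$ with eigenvalue at least $1/2$. The Gram matrix of $(u_i)_{i\in T}$ has at most $4Q$ eigenvalues below $1/2$. So the orthogonal complement $F'$ of $F$ in $PL_\ell$ has dimension at most $4Q+E$.

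The squared projections of the vectors $u_j$, $j\in J_1$, on $F$ sum to at most $2Q$. On $F'$ they sum to at most the sum of the top $\dim F'$ eigenvalues of their Gram matrix, which is at most $\dim F'+\sqrt{Q\dim F'}$. The total is at most $11Q+2E$.

Hence at most $22Q+4E$ of these vectors have squared projection above $1/2$ on $PL_\ell$. Fix $\sigma$ so that $22C_2\sigma\le a/4$. By (8),
$$J_2=\{j\in J_1:\operatorname{dist}(x_j,L_\ell)^2\ge\beta^2/2\}\quad\text{satisfies}\quad\mathbf E|J_2|\ge a\sigma n/2.$$

*Step 3: their labels survive the exact observations.* Constants may now depend on $\sigma$. With probability at least $a\sigma/4$, we have $|J_2|\ge a\sigma n/4$.

Let $\mu$ be the law of $w$ given the inputs and $Y$. It is log-concave. Its second moment has mean at most $4n$. Its entropy has mean at least $-Cn$ by (F3) and (7), and is at most $4n$ plus its second moment. By Markov's inequality there is a constant $A$ such that, with probability at least $a\sigma/8$,
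$$|J_2|\ge a\sigma n/4,\qquad\mathbf E_\mu|w|^2\le An,\qquad h(\mu)\ge-An.$$

On this event, apply Lemma 9 to $\mu$, the subspace $L_\ell$, and the vectors $Px_j$ for $j\in J_2$. Its Gram matrix condition follows from the definition of $J$. We obtain $cn$ indices for which $z_j$ has conditional entropy at least $-C$ given the projection of $w$ on $L_\ell$.

Under $\mu$, these fields satisfy $|z_j|\le2\sigma\le1$ and take each sign with probability at least $a$. Lemma 2 bounds the conditional entropy of each of their labels below by a constant. This proves (6), and with it our main theorem.

**Theorem 3** *For every $c_0>0$ and integer $K\ge1$ there are $c_1>0$ and $m_0$ such that the following holds in every dimension, for every log-concave prior and every input distribution:*
$$m\ge m_0\ \text{ and }\ \epsilon(m)\ge c_0\quad\Longrightarrow\quad\epsilon(Km)\ge c_1.$$
*In particular, a scaled learning curve is either identically zero or positive for all $\alpha$.*

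The first alternative means only that $t(N)$ is too large a scale on which to watch learning happen.

## 4 The Gaussian Case

### 4.1 An exponential lower bound

For a Gaussian prior we can determine the dependence on $K$. We use the entropy form of the Brascamp–Lieb inequality (see [5]). If $\zeta$ is standard Gaussian and $\lambda$ is a measure on unit vectors with $\int uu^{\mathsf T}d\lambda\preceq\kappa\,\mathrm{Id}$, then every discrete $\theta$ satisfies
$$\int I(\zeta\cdot u;\theta)\,d\lambda(u)\le\kappa\,I(\zeta;\theta).\tag{9}$$
Indeed, if a law has density $f$ relative to the Gaussian, the relative Fisher information of its $u$-marginal is at most $\mathbf E(u\cdot\nabla\log f)^2$. Integrating over $u$ and along the Ornstein–Uhlenbeck flow gives the corresponding inequality for relative entropy, which we average over $\theta$.

**Theorem 4** *For every $c_0>0$ there is $A$ such that, for every Gaussian prior and every input distribution, $m\ge A$ and $\epsilon(m)\ge c_0$ imply*
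$$\epsilon(n)\ge e^{-An/m}\qquad\text{for all }n\ge m.$$

**Proof:** Put $K=n/m$, and take $\beta$ and $P$ from Lemma 1. Constants depend only on $\beta$. For $\sigma\le1/2$, write $w=w'+\sigma Pg$, where $g$ is standard Gaussian and $w'$ is an independent Gaussian of covariance $\mathrm{Id}-\sigma^2P$. Let $z'$ denote fields computed with $w'$, and let $B=\{i\le n:|z_i'|\le\sqrt\sigma\}$.

Let $\mathcal G$ consist of the training inputs, $w'$, and the values $z_i+\sigma^{9/8}\xi_i$ for $i\in B$, where the $\xi_i$ are independent standard Gaussians. Given $\mathcal G$, the vector $g$ is Gaussian with covariance
$$\Gamma=\Big(\mathrm{Id}+\sigma^{-1/4}\sum_{i\in B}Px_ix_i^{\mathsf T}P\Big)^{-1}.$$

The sign of a Gaussian with mean $\mu$ and variance at most $s^2$ has entropy at most $e^{-\mu^2/4s^2}$. Apply this given $w'$ when $i\notin B$, and given the noisy value of $z_i$ when $i\in B$. The vector $\theta$ of training labels then satisfies
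$$H(\theta\mid\mathcal G)\le n\big(e^{-1/(4\sigma)}+4\sigma^{9/8}\big)\le Cn\sigma^{9/8}.\tag{10}$$

Call a test input *free* if it is good and $\sum_{i\in B}(Px\cdot x_i)^2\le\sigma^{1/4}\beta^2/2$. Since $(\mathrm{Id}+M)^{-1}\succeq\mathrm{Id}-M$ for $M\succeq0$, a free input has $|\Gamma^{1/2}Px|^2\ge\beta^2/2$.

By (3), with probability at least $c\sigma e^{-CK}$ the test input is good, has no training input within $\beta/2$, and has $|z'|\le\sigma$. Condition on this event. Given the inputs and $z'$, each $z_i'$ is Gaussian with variance at least $c$, so $\Pr[i\in B]\le C\sqrt\sigma$. The conditioning at most doubles the bound (2). Hence the input fails to be free with probability at most $CK\sigma^{1/4}$, which we shall make less than $1/2$.

Given $w'$ and the inputs, $\mathbf E[z\mid\mathcal G]-z'$ is a centered Gaussian of variance at most $\sigma^2$. So with probability at least $c\sigma e^{-CK}$, the input is free and its field has conditional mean in $[-2\sigma,2\sigma]$ and conditional variance at least $\sigma^2\beta^2/2$. Free inputs therefore contribute at least $c\sigma e^{-CK}$ to the entropy of the test label given $\mathcal G$.

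For fixed $\mathcal G$, the unit vectors $u=\Gamma^{1/2}Px/|\Gamma^{1/2}Px|$ satisfy $\mathbf E[1_{\rm free}\,uu^{\mathsf T}]\preceq(C/m)\mathrm{Id}$. By (9) and (10), revealing $\theta$ reduces the contribution of free inputs by at most $CK\sigma^{9/8}$. Thus
$$\mathcal I(n)\ge c\sigma e^{-CK}-CK\sigma^{9/8}.$$
Take $\sigma=e^{-C'K}$ with $C'$ large, and use $\epsilon\ge\mathcal I^2$. □

### 4.2 Analysis of coordinate inputs

Let $D$ be uniform on the $N$ coordinate vectors. The spherical perceptron labels them independently, so $\epsilon(m)=\frac12(1-1/N)^m$. With $t(N)=N$ we obtain $\epsilon^*(\alpha)=\frac12e^{-\alpha}$. The exponential form in Theorem 4 is therefore optimal.

## 5 Continuity of Scaled Learning Curves

We return to general log-concave priors. Discard the directions orthogonal to almost every input, and now choose coordinates in which $\mathbf E\,xx^{\mathsf T}=\mathrm{Id}$. The covariance of $w$ then has trace 1. Constants in this section are absolute.

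### 5.1 Gaussian side information

Following the method of stochastic localization [7, 8], reveal $Y_t=tw+W_t$, where $W$ is an independent Brownian motion. Let $p_{m,t}$ be the probability of label $1$ given $m$ examples and $Y_t$. The corresponding posterior satisfies the hypothesis of (F4).

Suppose further data carry at most $k$ bits about $w$. By (F4) and (1), the posteriors at time $T$ with and without those data can be coupled so that a fresh label differs with probability at most
$$3(2k/T)^{1/3}.\tag{11}$$
Apply this to $k$ further examples. Orthogonality of martingale increments gives
$$\epsilon(m)-\epsilon(m+k)\le2\,\mathbf E(p_{m+k,T}-p_{m,0})^2\le2\,\mathbf E(p_{m,T}-p_{m,0})^2+6(2k/T)^{1/3}.\tag{12}$$
It remains to show that $Y_T$ changes predictions little when $T\ll m$.

### 5.2 The walls of the version space

Let $\mu,\mu'$ be log-concave densities with the same support, and let $s_1,\dots,s_n$ be nonconstant affine functions. Let $\nu,\nu'$ be the two laws conditioned on the event, assumed to have positive probability, that all $s_j>0$.

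Let $q_j$ be the $\mu$-probability that $s_j>0$ given that all the others are positive. If $q_j<1$, the conditional density of $s_j$ is positive and continuous at 0. Let $r_j$ be this value divided by $q_j$. Define $q'_j$ and $r'_j$ from $\mu'$ in the same way.

**Lemma 5** *Summing over the $j$ with $q_j<1$ and $r_j'<r_j$,*
$$\mathrm{KL}(\nu'\|\nu)\ge\frac1{16}\sum_j(1-q_j')(1-r_j'/r_j)^3.$$

**Proof:** By (F1), $\log\mu(s_j>\tau_j\text{ for all }j)$ is concave in $\tau$, and it is finite near 0. When $q_j<1$, its $j$th partial derivative at 0 is $-r_j$. A supporting hyperplane gives, for $\tau\ge0$ supported on such indices,
$$\nu(s_j>\tau_j\text{ for all }j)\le\prod_je^{-r_j\tau_j}.$$
Put $A_j=1-e^{-r_j\tau_j}$ and $B_j=\nu'(s_j\le\tau_j)$. For $\lambda_j\ge0$, expanding the product yields
$$\mathbf E_\nu\prod_j\big(1+(e^{\lambda_j}-1)1_{s_j>\tau_j}\big)\le\prod_j\big(1+(e^{\lambda_j}-1)(1-A_j)\big).$$
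Insert this in the variational formula for relative entropy and optimize each $\lambda_j$. Provided $B_j\le A_j$, index $j$ contributes the binary relative entropy of $B_j$ from $A_j$, which is at least $(A_j-B_j)^2/(2A_j)$.

Fix an index in the sum and drop its subscript. Put $g=1-r'/r$ and $o=q'/(1-q')$, and choose $\tau$ so that $u=r\tau$ equals $g(1-q')/2$. Given the other constraints, the distribution function of $s$ under $\mu'$ is log-concave. Therefore
$$B\le(e^{or'\tau}-1)/o\le(1-g)u+ou^2.$$
Since $u-u^2\le A\le u$, we get $A-B\ge gu/2$. The contribution is at least $g^2u/8=(1-q')g^3/16$. □

Apply the lemma in both directions to $m+1$ examples, with $s_j=y_jz_j$, $\mu=\pi$ and $\mu'=\pi(\cdot\mid Y_t)$. Up to a constant, $\log(d\nu'/d\nu)=Y_t\cdot w-t|w|^2/2$. Hence
$$\mathbf E\big[\mathrm{KL}(\nu'\|\nu)+\mathrm{KL}(\nu\|\nu')\big]=t\,\mathbf E\operatorname{tr}\operatorname{Cov}\nu\le t.\tag{13}$$

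Condition on the inputs, $Y_t$, and all labels but the $j$th. Let $p$ and $p'$ be the probabilities that $y_j=1$, computed without and with $Y_t$. Put $v=p(1-p)$ and $\Delta=p'-p$. If $v=0$ then $\Delta=0$, so suppose by symmetry that $0<p<p'<1$.

Multiply the ratio $r_j'/r_j$ for the label $1$ by the ratio $r_j/r_j'$ for the label $-1$. The densities at 0 cancel, leaving
$$\rho^2=\frac{p(1-p')}{p'(1-p)}.$$
One of the two ratios is thus at most $\rho$. The labels have probabilities $p'$ and $1-p'$, so in either case the expected contribution of $j$ is at least $p(1-p')(1-\rho)^3/16$.

If $\Delta\le v/2$, then $p(1-p')\ge v/2$ and $1-\rho\ge(1-\rho^2)/2\ge\Delta/(3v)$. Now $(p,p')$ has the law of $(p_{m,0},p_{m,t})$. Writing $\Delta_t=p_{m,t}-p_{m,0}$ and $v=p_{m,0}(1-p_{m,0})$, we conclude from (13) that
$$\mathbf E\big[\,v^{-2}|\Delta_t|^3\,;\ 0<|\Delta_t|\le v/2\,\big]\le Ct/m.\tag{14}$$

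### 5.3 From small changes to large changes

Inequality (14) sees only small changes of prediction. But $p_{m,t}$ moves continuously, and at limited speed. It is a martingale in $t$ whose quadratic variation grows at the rate $|\operatorname{Cov}_t(1_{z>0},w)|^2$, where the covariance is taken under the current posterior [7, 8].

Apply (F4) to this posterior conditioned on the less likely label, whose probability we call $q$. The rate is at most $2q^2\log(1/q)/t$. While $|\Delta_t|\le v/2$, this is at most $Cv^{3/2}/t$.

For $v>0$, define $\Psi$ by $\Psi(0)=\Psi'(0)=0$ and $\Psi''(\Delta)=v^{-7/2}|\Delta|^3\,1_{|\Delta|\le v/2}$. Itô's formula and (14) give
$$\mathbf E\,\Psi(\Delta_T)\le C\int_0^T\frac tm\,\frac{dt}t=\frac{CT}m.$$
By convexity, $\Psi(\Delta)\ge\sqrt v\,|\Delta|/320$ for $|\Delta|>v/2$.

Split $\mathbf E[\Delta_T^2\mid v]$, which is at most $v$, into the part $V_1$ from $|\Delta_T|\le v/2$ and the remainder $V_2$. By Jensen's inequality and (14), $\mathbf EV_1^{3/2}\le CT/m$. Also
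$$\mathbf EV_2^{3/2}\le\mathbf E\big[\sqrt v\,V_2\big]\le320\,\mathbf E\,\Psi(\Delta_T).$$
Thus $\mathbf E\Delta_T^2\le C(T/m)^{2/3}$. Taking $T=m^{2/3}k^{1/3}$ in (12) gives the following.

**Theorem 6** *There is an absolute constant $C$ such that, for every log-concave prior, every input distribution and all $m,k\ge1$,*
$$\epsilon(m)-\epsilon(m+k)\le C(k/m)^{2/9}.$$
*In particular, every scaled learning curve is continuous on $(0,\infty)$.*

## 6 Fixed Target Functions

### 6.1 Almost every target

The curves in [12] refer to a fixed target, and an average over targets could conceal transitions that occur at different places for different targets. We show that it does not. Let $\epsilon_w(m)$ be the expected error of the Gibbs algorithm when the target is $w$.

**Theorem 7** *For any sequence of problems and any scaling function, there are sets $G_N$ with $\pi_N(G_N)\to1$ and the following property. If $w_N\in G_N$ and $\epsilon_{w_N}(\lfloor\alpha t(N)\rfloor)$ converges pointwise along a subsequence, then the limit agrees almost everywhere with a scaled learning curve of log-concave priors. These priors are Gaussian if the $\pi_N$ are.*

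**Proof:** Use the coordinates of Section 5, and let $Y=Y_T$ with $T=\sqrt{t(N)}$. Fix a rational $\alpha>0$ and put $M=\lfloor\alpha t(N)\rfloor$. Let $g(w)$ be the average of $\epsilon_w(j)$ over $j<M$. Let $\hat g(Y)$ be the same average of the learning curve of the prior $\pi(\cdot\mid Y)$. We claim that $\mathbf E|g-\hat g|\to0$.

First, suppose $w$ and $w'$ both have law $\pi$ and disagree on a random input with probability $\delta$. On $M$ shared inputs, their pattern of disagreements has entropy at most $M\mathcal H(\delta)$. By the chain rule and Pinsker's inequality, showing either learner the other's past labels changes its predictions by at most $\sqrt{\mathcal H(\delta)/2}$ on average. Given both pasts, the two predictions differ by at most $\delta$ on average. The Gibbs loss is the distance from the prediction to the indicator of label $1$, so
$$\mathbf E|g(w)-g(w')|\le2\delta+\sqrt{2\mathcal H(\delta)}.$$

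Next let $\bar g=\mathbf E[g\mid Y]$, and let $\theta$ be the indicator of $g(w)>\bar g$. This is one bit. The coupling in (11) supplies $w'$, of law $\pi(\cdot\mid Y)$ given $(Y,\theta)$, with $\delta\le3(2/T)^{1/3}$. Hence
$$\mathbf E|g-\bar g|=2\,\mathbf E\big[\theta\,(g(w)-g(w'))\big]\to0.$$
Finally $I(w;Y)\le T/2$, so the chain rule and Pinsker's inequality give $\mathbf E|\bar g-\hat g|\le\sqrt{T/(4M)}\to0$. This proves the claim.

By a diagonal argument, with probability tending to 1 we have $|g-\hat g|=o(1)$ simultaneously on a growing finite set of rationals, which eventually includes each one. Let $G_N$ consist of the $w$ for which some value of $Y$ achieves this. For $w_N\in G_N$, take a scaled learning curve of the corresponding priors $\pi_N(\cdot\mid Y)$ along a further subsequence. It has the same integral as the given limit over every interval $(0,\alpha)$ with $\alpha$ rational, so the two agree almost everywhere. □

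### 6.2 Analysis of the worst consistent hypothesis

The bounds of [12] cover every consistent hypothesis. The worst one errs at least as often as the Gibbs algorithm, so it inherits our lower bounds. It does not inherit continuity.

Take weights $(w_0,u,a)\in\mathbb R\times\mathbb R^d\times\mathbb R^{d'}$, where $d'=\lfloor\sqrt d\rfloor$, and use the scale $t=d$. With probability $2d'/d$, the input is a *switch*, with field $w_0+a\cdot g$ for a standard Gaussian $g$. Otherwise choose $j\le d$ uniformly, and take the input $A_j$ with field $u_j$ with probability $1/3$, or the input $B_j$ with field $u_j-w_0$ with probability $2/3$.

The target is $w_0=1$, $u_j=2$, $a=0$, so all labels are positive. We count a zero field as a mistake.

A sample of size $\alpha d$ contains $(2\alpha+o(1))d'$ switches with high probability. By Wendel's theorem [22], $k$ Gaussian vectors in $\mathbb R^{d'}$ lie in an open halfspace with probability $\Pr[\mathrm{Bin}(k-1,\frac12)<d']$. For $\alpha<1$ this tends to 1, and a suitable $a$ makes any $w_0$ consistent with the switches. For $\alpha>1$ it tends to 0. The origin then lies in the convex hull of the vectors, and consistency forces $w_0>0$.

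If $w_0>0$, a hypothesis can err on $B_j$ alone or on both inputs, independently for each $j$, but not on $A_j$ alone. If $w_0<0$ the roles are reversed, and $w_0=0$ offers no further choice.

With $r=e^{-\alpha/3}$, the fractions of indices for which $A_j$, $B_j$, or both are unseen tend to $r$, $r^2$ and $r^3$. The largest errors are therefore $(2r^2+r^3)/3$ for $w_0>0$ and $(r+2r^3)/3$ for $w_0<0$. The latter is larger by $r(1-r)^2/3$. Since the switches have vanishing probability, we obtain:

**Theorem 8** *There are input distributions and targets for which the largest error of a consistent homogeneous perceptron converges in probability to*
$$\tfrac13\big(e^{-\alpha/3}+2e^{-\alpha}\big)\ \text{ for }\alpha<1,\qquad\tfrac13\big(2e^{-2\alpha/3}+e^{-\alpha}\big)\ \text{ for }\alpha>1.$$
*This curve jumps at $\alpha=1$.*

## 7 Conclusion

Of the four endings described in [12], perceptrons with log-concave priors exhibit the exponential and the power law. No input distribution gives their Gibbs learning curve a transition to perfect generalization, whether sudden or continuous. Several questions remain.

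- **The rate for general priors.** Theorem 3 gives no explicit dependence on $K$. We do not know whether the exponential bound of Theorem 4 holds for all log-concave priors.
- **Smoothness.** We do not claim that the exponent $2/9$ is optimal. Section 4.2 shows only that it cannot exceed 1. Our theorems also leave open whether the slope can jump at nonzero error.
- **The worst hypothesis.** Can its error reach zero at finite $\alpha$, on a scale at which the Gibbs curve vanishes identically?

## A Technical Appendix

### A.1 From joint entropy to individual linear functions

**Lemma 9** *For every $A\ge1$ there is $A'$ with the following property. Let $\zeta$ be a random vector of dimension at most $An$, with $\mathbf E|\zeta|^2\le An$ and $h(\zeta\mid U)\ge-An$ for some random variable $U$, possibly constant. Let $L$ be a subspace, and let $v_j$ be at most $n$ vectors with*
$$\sum_{i,j}(v_i\cdot v_j)^2\le An,\qquad\sum_j\operatorname{dist}(v_j,L)^2\ge n/A.$$
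*Then $h(\zeta\cdot v_j\mid U,\zeta_L)\ge-A'$ for at least $n/A'$ indices $j$, where $\zeta_L$ is the projection of $\zeta$ on $L$.*

**Proof:** By Cauchy–Schwarz, the squared projections of the $v_j$ on any $k$-dimensional subspace sum to at most $\sqrt{kAn}$. So if we enlarge $L$ by at most $n/(4A^3)$ dimensions, some $v_j$ remains at squared distance at least $1/(2A)$ from it. We can therefore choose $k_0=\lceil n/(4A^3)\rceil$ of the vectors in turn, each at least that far from the span of $L$ and its predecessors.

Form an orthonormal basis that begins with a basis of $L$ and continues with the Gram–Schmidt vectors of this sequence. The chain rule writes $h(\zeta\mid U)$ as the sum of the terms $h_i=h(\zeta_i\mid U,\zeta_1,\dots,\zeta_{i-1})$. Comparison with a Gaussian gives $h_i\le1+\mathbf E\zeta_i^2$. The positive parts of the $h_i$ thus sum to at most $2An$, and the negative parts to at most $3An$.

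At least half of the $k_0$ chosen coordinates therefore have $h_i\ge-24A^4$. For the corresponding vectors, removing the conditioning on earlier chosen coordinates gives
$$h(\zeta\cdot v_j\mid U,\zeta_L)\ge-24A^4-\tfrac12\log(2A).\qquad\square$$
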